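# A Regularized Newton Method with Random Residuals for Inverse Singular Value Problems with Singular Generalized Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Bai proved quadratic convergence of their regularized Newton method for the inverse singular value problem when all generalized Jacobians at the solution are nonsingular. We show that this hypothesis fails for almost every solvable problem whose prescribed values contain a repetition and are not all zero. We replace it by a weaker condition that holds for almost every solvable problem, whatever the multiplicities. Suppose this condition holds and the residuals that the method permits in its linear systems are random. Then, with probability $1-O(\varrho)$, a run started at random within distance $\varrho$ of the solution converges R-quadratically and with every Q-order below two. Q-quadratic convergence can fail. For $n\ge4$ positive singular values of which exactly two coincide, we prove the same rate for the exact Newton iteration, for almost every solvable problem and most nearby starting points. Finally, a hybrid method converges for all data and all starting points. With probability one, its limit is a solution as soon as one generalized Jacobian there is nonsingular.

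**Keywords** Inverse singular value problem, multiple singular values, generalized Newton method, random residuals, global convergence

**AMS subject classification.** 65F18, 65H10, 15A18, 49J52

## 1 Introduction

Matrices with prescribed singular values are needed in sequence design, circuit simulation and other areas; see the references in [14]. We study the affine version of the problem, introduced by Chu [5].

**ISVP:** *Given $A_0,\dots,A_n\in\mathbb R^{m\times n}$ with $m\ge n$, and $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, determine $c\in\mathbb R^n$ such that $A(c):=A_0+\sum_{i=1}^nc_iA_i$ has these singular values.*

With $\sigma(\cdot)$ denoting the ordered vector of singular values, the ISVP is the equation
$$f(c):=\sigma(A(c))-\sigma^*=0.\tag{1}$$

Multiple values make (1) nonsmooth. For the analogous eigenvalue problem, Friedland, Nocedal and Overton [10] proved that Newton's method remains quadratically convergent if the inverse Jacobians stay bounded along the iterates. Sun and Sun [17] and Shen, Li and Jin [16] assumed nonsingularity of relative generalized Jacobians. Ma and Bai [14] proposed a regularized inexact Newton method with a line search for the ISVP. Their Theorems 4.7, 4.8 and 5.2 give global and quadratic convergence under four hypotheses: all elements of the B-subdifferential at an accumulation point are nonsingular, every Newton equation is solvable, a level set is bounded, and the points with distinct singular values are dense.

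Other authors obtain weaker hypotheses by changing the iteration. Aishima [2] updates approximate eigenvectors. Yu, Wang, Shen and Li [19] give a global algorithm for the ISVP that avoids singular value decompositions and has stationary accumulation points. It converges with root order up to two if it accumulates at a solution where the limiting Jacobian-like matrix is nonsingular. They deduce from nonsingularity that the accumulation point is a solution when the $\sigma_i^*$ are distinct and positive. Zheng and Chen [20] use a different linearization to intersect a manifold with an affine space. They prove local Q-quadratic convergence under clean intersection, which is weaker than the condition used below. These results do not cover the Newton iteration for (1) or the method of [14], which are our subject.

We use two conventions. First, fix $\sigma^*$, a vector $\bar c$ and a matrix $\bar A$ with singular values $\sigma^*$. The problems with $A(\bar c)=\bar A$ are parametrized by $(A_1,\dots,A_n)$, and every solvable problem arises in this way. *Almost every problem* refers to Lebesgue measure on these tuples. Second, a sequence with errors $r_k$ converges *with order two* if
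$$r_k=O(\theta^{2^k})\ \text{for some }\theta<1,\qquad r_{k+1}=O(r_k^p)\ \text{for every }p<2 .$$

Our results are the following.

- If $\sigma^*\neq0$ has a repeated entry, the nonsingularity hypothesis of [14] fails for almost every problem. A weaker condition, *conical regularity*, holds for almost every problem, for every $\sigma^*$ (Propositions 4.3 and 4.4).
- At a conically regular solution, both algorithms of [14], run with random residuals and a sufficient decrease parameter below $1/2$, converge locally with order two with high probability (Theorem 4.7). None of the four hypotheses above is assumed. The inverse Jacobians can be unbounded almost surely, so the analogue of the hypothesis in [10] can fail as well (Proposition 4.8).
- Randomness can be dropped, for most nearby starting points, in two cases. One is that of slightly shortened steps at a conically regular solution (Theorem 4.9). The other is the classical Newton iteration for almost every problem with $n\ge4$ positive values of which exactly two coincide (Theorem 6.1).
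- For a hybrid method, the whole sequence converges for arbitrary data. Almost surely, one nonsingular generalized Jacobian at the limit makes it a solution, and conical regularity then gives order two (Theorem 5.1).

We do not settle the classical iteration for other multiplicities, and we report no numerical tests.

Section 2 collects the tools and Section 3 recalls the method. Section 4 contains the convergence analysis, Section 5 the hybrid method, and Section 6 the classical iteration.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C$ for constants that may change from line to line. Let $\mathcal Ah:=\sum h_iA_i$, and fix $\zeta>0$ with $\|\mathcal Ah\|_F\le\zeta\|h\|$. Let $\Sigma(c)$ and $\Sigma^*$ be the $m\times n$ diagonal matrices with diagonals $\sigma(A(c))$ and $\sigma^*$. For a matrix $X$, $\operatorname{diag}X$ is the vector of its diagonal entries and $\operatorname{off}X$ is its off-diagonal part.

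A *frame at $c$* is a pair $(P,Q)\in\mathcal O(m)\times\mathcal O(n)$ with $P^TA(c)Q=\Sigma(c)$. Put
$$J(P,Q)h:=\operatorname{diag}(P^T(\mathcal Ah)Q),\qquad \psi:=\tfrac12\|f\|^2,\qquad \Psi(c,P,Q):=\tfrac12\|A(c)-P\Sigma^*Q^T\|_F^2 .$$
The set $\partial_Bf(c)$ consists of the limits of Jacobians of $f$ at points tending to $c$. Its graph is closed, and its convex hull is $\partial f(c)$. Let $\mathcal D$ be the set where $A(c)$ has distinct positive singular values. Its complement is the zero set of a polynomial, and $f$ is smooth on $\mathcal D$.

**Lemma 2.1** *Each $V\in\partial_Bf(c)$ equals $J(P,Q)$ for a frame at $c$. In particular $\|V\|\le\zeta$, and*
$$\psi(c+h)\le\psi(c)+f(c)^TVh+\tfrac{\zeta^2}2\|h\|^2\qquad\forall h\in\mathbb R^n.\tag{2}$$

**Proof:** For a frame at $c$, Ky Fan's maximum principle shows that each leading partial sum of $f(c+h)-f(c)-J(P,Q)h$ is nonnegative. Hence $f'(c)=J(P,Q)$ wherever $f'(c)$ exists, and the first claim follows by compactness. Mirsky's inequality gives $\psi\le\Psi(\cdot,P,Q)$, with equality at $c$. Expanding this quadratic function gives (2). □

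When a solution $\bar c$ is fixed, we multiply the data by orthogonal matrices so that $A(\bar c)=\Sigma^*$. Let $\mathcal N$ be the following space of block diagonal $m\times n$ matrices. Each positive value of multiplicity $t$ carries a symmetric $t\times t$ block. The value zero, of multiplicity $t_0\ge0$, carries an arbitrary $(m-n+t_0)\times t_0$ block. Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and put $L:=\Pi\mathcal A$.

The frames at $\bar c$ form a compact group $G$. They are the block diagonal orthogonal pairs whose blocks agree for each positive value. For $\gamma=(\bar P,\bar Q)\in G$, put $\gamma\cdot X:=\bar P^TX\bar Q$. This isometry commutes with $\Pi$, so $J(\gamma)h=\operatorname{diag}(\gamma\cdot Lh)$.

**Lemma 2.2** *Let $r=\|e\|$ be small and $V\in\partial_Bf(\bar c+e)$. There is $\gamma\in G$ such that, with uniform constants,*
$$\begin{aligned}&V=J(\gamma)+O(r),&&\operatorname{off}(\gamma\cdot Le)=O(r^2),\\ &f(\bar c+e)=Ve+O(r^2),\quad&&\|f(\bar c+e)\|=\|Le\|_F+O(r^2).\end{aligned}\tag{3}$$

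**Proof:** Write $V=J(P,Q)$ as in Lemma 2.1. Then $\|P^T\Sigma^*Q-\Sigma^*\|_F\le2\zeta r$. The orbit map $(P,Q)\mapsto P^T\Sigma^*Q$ has constant rank and compact domain, so $(P,Q)$ is within $O(r)$ of some $\gamma=(\bar P,\bar Q)\in G$. Thus $P=\bar P(I+X)+O(r^2)$ and $Q=\bar Q(I+Y)+O(r^2)$ with skew-symmetric $X,Y=O(r)$, and
$$\Sigma(\bar c+e)-\Sigma^*=\Sigma^*Y-X\Sigma^*+\gamma\cdot\mathcal Ae+O(r^2).$$
The diagonal blocks of $\Sigma^*Y-X\Sigma^*$ are skew-symmetric for positive values and vanish for the value zero. Applying $\Pi$ gives $\Sigma(\bar c+e)-\Sigma^*=\gamma\cdot Le+O(r^2)$, and (3) follows. □

Tube volumes were used to bound the probability of ill-conditioning by Demmel [7]. We need the following form.

**Lemma 2.3** *Let $S\subset\mathbb R^N$ lie in the zero set of a nonzero polynomial, and let $\xi$ be a random vector in the unit ball with density at most $K$. There is $C=C(S,K)$ such that, for all nonsingular $V$, all $v$, and all $\beta,\delta>0$,*
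$$\mathbb P\{\operatorname{dist}(V^{-1}(v+\beta\xi),S)\le\delta\}\le C\delta\|V\|/\beta .$$

**Proof:** The event places $\xi$ within $s:=\delta\|V\|/\beta$ of $(VS-v)/\beta$. This set lies in the zero set of a nonzero polynomial of the same degree as before. By Wongkew's theorem [18], the points of the unit ball within $s$ of such a zero set have volume at most $Cs$, where $C$ depends only on $N$ and the degree. □

We also use basic facts about semialgebraic sets [3] and two theorems of Lévy [9]. The conditional Borel–Cantelli lemma says that adapted events almost surely occur infinitely often when their conditional probabilities have infinite sum. The zero–one law says that $\mathbb P(\mathcal B\mid\mathcal F_k)\to1_{\mathcal B}$ almost surely for each event $\mathcal B$ determined by the run. Here $\mathcal F_k$ is the history before the $k$-th residual is drawn.

## 3 The regularized Newton method

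Let $E$ be the lower triangular matrix of ones. Ma and Bai [14] work with
$$w(z):=\begin{bmatrix}\epsilon\\ Ef(c)+\epsilon c\end{bmatrix},\qquad\omega:=\tfrac12\|w\|^2,\qquad z=(\epsilon,c).$$
The zeros of $w$ are the points $\bar z=(0,\bar c)$ with $f(\bar c)=0$. The elements of $\partial_Bw(z)$ are
$$\begin{bmatrix}1&0\\c&E\tilde V+\epsilon I\end{bmatrix},\qquad \tilde V\in\partial_Bf(c).\tag{4}$$

**Algorithms I and II** [14]

**Step 0.** Choose $z^0$, parameters $\eta,\rho,\lambda\in(0,1)$ and $0<\lambda_1<\lambda_2<1$. Set $k:=0$.

**Step 1.** Stop if $w(z^k)=0$. Otherwise put $\eta_k:=\min\{\eta,\|w(z^k)\|\}$ and find $d^k$ with
$$w(z^k)+w'(z^k;d^k)=\eta_k\|w(z^k)\|\,\xi^k,\quad\|\xi^k\|\le1,\qquad \omega'(z^k;d^k)\le-\eta_k\|d^k\|^2.\tag{5}$$

**Step 2.** In Algorithm I, choose $\alpha_k$ with
$$\omega(z^k+\alpha_kd^k)\le\omega(z^k)+\lambda_1\alpha_k\omega'(z^k;d^k),\qquad\omega'(z^k+\alpha_kd^k;d^k)>\lambda_2\omega'(z^k;d^k).\tag{6}$$
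In Algorithm II, take the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with
$$\omega(z^k+\alpha_kd^k)\le(1-2\lambda\alpha_k)\,\omega(z^k).\tag{7}$$

**Step 3.** Put $z^{k+1}:=z^k+\alpha_kd^k$, increase $k$, and return to Step 1.

As is usual for Newton methods, we take $\lambda,\lambda_1<1/2$ and use $\alpha_k=1$ whenever it is acceptable.

In [14], $\xi^k$ is an arbitrary vector of the unit ball. We say that the residuals are *random* if, given $\mathcal F_k$, the vector $\xi^k$ has a density bounded by a constant $K$. For instance, one may draw $\xi^k$ uniformly and then solve the equation in (5).

## 4 Convergence analysis

Throughout this section $\bar c$ is a solution. By (4), Assumption 4.3 of [14] takes the following form at $\bar z=(0,\bar c)$.

**Assumption 4.1** *Every element of $\partial_Bf(\bar c)$ is nonsingular.*

We allow singular Jacobians along a thin cone of directions.

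**Definition 4.2** *The solution $\bar c$ is* conically regular *if there are $\kappa>0$ and a closed cone $S\ni0$, contained in the zero set of a nonzero polynomial, such that for all small $e\ne0$ and all $V\in\partial_Bf(\bar c+e)$,*
$$\|e\|\le\kappa\|f(\bar c+e)\|,\qquad\operatorname{dist}(e/\|e\|,S)\le\kappa\,(\sigma_{\min}(V)+\|e\|).\tag{8}$$

Assumption 4.1 keeps $\sigma_{\min}(V)$ away from zero near $\bar c$. By (3), it therefore implies conical regularity with $S=\{0\}$. The next two propositions show how far apart the two conditions are.

**Proposition 4.3** *Let $\sigma_1^*>0$. Suppose that two of the $\sigma_i^*$ coincide, or that $\sigma_n^*=0$ and $m>n$. Then Assumption 4.1 fails for almost every problem.*

**Proof:** The hypothesis gives $\dim\mathcal N>n$. Let $U\in\mathcal N$ be the identity on the first block and zero elsewhere, so that $\gamma\cdot U=U$ for all $\gamma\in G$. For almost every problem, $U$ is neither in the range of $L$ nor orthogonal to it. Thus $U=Lu+W$, where $u\neq0$, $W\ne0$, and $W$ is orthogonal to that range.

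Let $e_j\to0$ with $e_j/\|e_j\|\to u/\|u\|$, and let $V_j\in\partial_Bf(\bar c+e_j)$. By (3), every accumulation point of $\{V_j\}$ has the form $J(\gamma)$ with $\gamma\cdot Lu$ diagonal. Then $\gamma\cdot W=U-\gamma\cdot Lu$ is diagonal, with diagonal $y\ne0$, and
$$y^TJ(\gamma)h=\langle\gamma\cdot W,\gamma\cdot Lh\rangle=\langle W,Lh\rangle=0\qquad\forall h.$$
So $J(\gamma)\in\partial_Bf(\bar c)$ is singular. We have also shown that
$$\sigma_{\min}(V)\to0\quad\text{as }e\to0,\ \ e/\|e\|\to u/\|u\|,\ \ V\in\partial_Bf(\bar c+e).\tag{9}$$
□

**Proposition 4.4** *For every $\sigma^*$, the solution $\bar c$ of almost every problem is conically regular.*

**Proof:** The map $(A_1,\dots,A_n)\mapsto L$ is linear and onto the space of linear maps $\mathbb R^n\to\mathcal N$, so it suffices to consider almost every $L$. As $\dim\mathcal N\ge n$, almost every $L$ is injective, and (3) gives the first inequality in (8).

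Let $\mathcal N_0:=\operatorname{off}\mathcal N$. On the compact manifold $\mathbb S^{n-1}\times G$, define
$$T_L(u,\gamma):=(\operatorname{off}(\gamma\cdot Lu),\,J(\gamma))\in\mathcal N_0\times\mathbb R^{n\times n}.$$
For fixed $(u,\gamma)$, the linear map $L\mapsto T_L(u,\gamma)$ is onto, because the diagonal and off-diagonal parts of $\gamma\cdot L$ can be chosen independently. Let $\mathcal R_j$ be the manifold of $n\times n$ matrices of rank $j$. By the parametric transversality theorem [11], $T_L$ is transversal to every $\{0\}\times\mathcal R_j$ for almost every $L$. Fix such an $L$, and let $\mathcal Z$ be the compact semialgebraic set where $\operatorname{off}(\gamma\cdot Lu)=0$ and $\det J(\gamma)=0$.

*The cone.* Counting block by block gives $\dim G=\dim\mathcal N_0+\dim\mathcal O(m-n)$. By transversality, $\dim\mathcal Z\le n-2+\dim\mathcal O(m-n)$. An orthogonal change of the last $m-n$ left singular vectors preserves $\mathcal Z$ and $u$. Hence the projection of $\mathcal Z$ to the sphere has dimension at most $n-2$. Let $S$ be the cone over this projection, together with $0$. It is closed and semialgebraic of dimension less than $n$, so it lies in the zero set of a nonzero polynomial.

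*The estimate.* We claim that, on $\mathbb S^{n-1}\times G$,
$$\operatorname{dist}(u,S)\le C\big(\|\operatorname{off}(\gamma\cdot Lu)\|_F+\sigma_{\min}(J(\gamma))\big).\tag{10}$$
The right side is positive off $\mathcal Z$. By compactness it suffices to prove (10) near a point of $\mathcal Z$, where $J$ has rank $j<n$, say. Choose a nonsingular $j\times j$ submatrix there, and let $W(\gamma)$ be its Schur complement in $J(\gamma)$. Block elimination gives $\sigma_{\min}(W)\le C\sigma_{\min}(J)$ nearby.

Locally $\mathcal R_j$ is the regular zero set of the Schur complement. Transversality therefore says that the entries of $(\operatorname{off}(\gamma\cdot Lu),W)$ are part of a local coordinate system. Replace the first group of coordinates by zero, and $W$ by a nearest singular matrix. This yields a point of $\mathcal Z$ at distance at most $C(\|\operatorname{off}(\gamma\cdot Lu)\|_F+\sigma_{\min}(W))$, which proves (10).

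The second inequality in (8) follows from (10) and (3). □

For the rest of this section, $\bar c$ is conically regular. We treat $f$ and $w$ together, letting $(F,\bar x,S_F)$ be either $(f,\bar c,S)$ or $(w,\bar z,\mathbb R\times S)$. For $r=\|x-\bar x\|$, put
$$q(x):=\frac{r^2}{\operatorname{dist}(x-\bar x,S_F)}\ \ge r,$$
with $q=\infty$ where the denominator vanishes. Near $\bar x$, this quantity is small outside a thin cusp around $\bar x+S_F$.

**Lemma 4.5** *There are $C_1\ge1$ and $q_*>0$ such that, for $r\le q_*$ and $V\in\partial_BF(x)$,*
$$r/C_1\le\|F(x)\|\le C_1r,\qquad\|V\|\le C_1,\qquad\|F(x)-V(x-\bar x)\|\le C_1r^2.\tag{11}$$
*If $q(x)\le q_*$, then $V$ is nonsingular and $\|V^{-1}\|\le C_1q(x)/r$. Moreover, $\mathcal D$ has full measure.*

**Proof:** For $f$, (11) follows from (3) and (8). For $w$, write $e=c-\bar c$ and use in addition $|\epsilon|+\|f(c)\|\le C\|w(z)\|$ and
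$$w(z)-V(z-\bar z)=\big(0,\ E(f(c)-\tilde Ve)-\epsilon e\big).\tag{12}$$
In both cases (8) gives $\sigma_{\min}(\tilde V)\ge r/(\kappa q)-r$ for $\tilde V\in\partial_Bf(c)$. Since $|\epsilon|\le r$ and $q/r\ge1$, the bound on $V^{-1}$ follows for small $q_*$, using (4) in the case of $w$.

In particular, $f$ has a nonsingular Jacobian at some point. That point lies in $\mathcal D$, because the nonnegative functions $\sigma_i-\sigma_{i+1}$ and $\sigma_n$ have zero gradient wherever they vanish and are differentiable. So the polynomial defining the complement of $\mathcal D$ is nonzero. □

Consider now the iteration with unit steps and random residuals,
$$F(x^k)+V_k(x^{k+1}-x^k)=\|F(x^k)\|^2\xi^k,\qquad V_k\in\partial_BF(x^k).\tag{13}$$
Put $r_k:=\|x^k-\bar x\|$ and $q_k:=q(x^k)$, and let $\tau$ be the first $k$ with $q_k\ge q_*$. The iterates may approach the singular cone. The next lemma shows that they approach the solution much faster.

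**Lemma 4.6** *Let $q_*$ be sufficiently small and $q_0<q_*$. Then*
$$\mathbb P\{\tau<\infty\}\le(q_0/q_*)^2,\qquad\mathbb E[q_k^2;\tau>k]\le2^{-k}q_0^2.\tag{14}$$
*Almost surely on $\{\tau=\infty\}$, the sequence converges to $\bar x$ with order two.*

**Proof:** Let $k<\tau$ and $v^k:=V_k(x^k-\bar x)-F(x^k)$. By Lemma 4.5,
$$x^{k+1}-\bar x=V_k^{-1}\big(v^k+\|F(x^k)\|^2\xi^k\big),\qquad r_{k+1}\le C_2q_kr_k.\tag{15}$$
Put $s_k:=\operatorname{dist}(x^{k+1}-\bar x,S_F)/r_k^2$. By Lemma 2.3, (11) and the definition of $q$,
$$\mathbb P\{s_k\le s\mid\mathcal F_k\}\le C_3s,\qquad q_{k+1}=(r_{k+1}/r_k)^2/s_k.\tag{16}$$
Note that (16) needs no bound on $V_k^{-1}$.

It follows that $\mathbb P\{q_{k+1}>t\mid\mathcal F_k\}\le C_2^2C_3q_k^2/t$. If $4C_2^2C_3q_*\le1$, then
$$\mathbb E[\min\{q_{k+1},q_*\}^2\mid\mathcal F_k]\le\int_0^{q_*}2t\,\frac{C_2^2C_3q_k^2}{t}\,dt\le\frac{q_k^2}2 .$$
By induction, $\mathbb E[\min\{q_k,q_*\}^2;\tau\ge k]\le2^{-k}q_0^2$. This gives the second bound in (14). It also gives $\mathbb P\{\tau=k\}\le2^{-k}(q_0/q_*)^2$, and summing over $k\ge1$ yields the first. By (14) and (15), almost surely on $\{\tau=\infty\}$ we have $q_k\to0$ and $r_{k+1}/r_k\to0$.

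Next put $Y_k:=q_k/r_k$. By (15) and (16),
$$r_{k+1}\le C_2Y_kr_k^2,\qquad Y_{k+1}\le C_2Y_k/s_k,\qquad\mathbb E[s_k^{-1/2}\mid\mathcal F_k]\le1+C_3.$$
Hence $\mathbb E[Y_k^{1/2};\tau\ge k]\le C^kY_0^{1/2}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely on $\{\tau=\infty\}$ there is $M\ge1$ with $r_{k+1}\le M^{k+1}r_k^2$ for all $k$. The numbers $u_k:=M^{k+2}r_k$ then tend to zero and satisfy $u_{k+1}\le u_k^2$. This gives R-quadratic convergence. In turn $M^{k+1}r_k^{2-p}\to0$ for every $p<2$, so the order is two. □

We can now prove the main theorem.

**Theorem 4.7** *Let $\bar c$ be conically regular, as it is for almost every problem. Run Algorithm I or II with random residuals and $\lambda,\lambda_1<1/2$. Call a run* successful *if (5) is solvable at every step, $\alpha_k=1$ for all $k$, and $z^k\to\bar z$ with order two. There is $C$ such that:*

(a) *from every $z^0=(\epsilon^0,c^0)$ with $c^0\in\mathcal D$, the run is successful with probability at least $1-Cq(z^0)^2$;*

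(b) *if $z^0$ is uniformly distributed in the ball of radius $\varrho$ about $\bar z$, the run is successful with probability at least $1-C\varrho$.*

**Proof:** We show that, for small $q_*$, the algorithms almost surely coincide with (13) for $F=w$ up to time $\tau$.

Each new iterate of (13) has a density, so almost surely $c^k\in\mathcal D$ and $w'(z^k;d)=V_kd$. For $k<\tau$ we have $r_k<q_*$, and hence $\eta_k=\|w(z^k)\|\le C_1q_*$. Thus $d^k:=z^{k+1}-z^k$ is the unique solution of the equation in (5). That equation, (11), (15) and the local Lipschitz continuity of $w$ give
$$|\omega'(z^k;d^k)+2\omega(z^k)|\le Cq_*\omega(z^k),\qquad\eta_k\|d^k\|^2\le Cq_*\omega(z^k),$$
$$\omega(z^k+d^k)\le Cq_*^2\omega(z^k),\qquad|\omega'(z^k+d^k;d^k)|\le Cq_*\omega(z^k).$$
For small $q_*$, the last inequality in (5) therefore holds, and $\alpha_k=1$ satisfies (6) and (7). Lemma 4.6 gives (a) with $C=q_*^{-2}$.

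In (b), $c^0\in\mathcal D$ almost surely, and Lemma 2.3 gives $\mathbb P\{q_0>t\}\le C\varrho/t$. The probability of failure is at most
$$q_*^{-2}\,\mathbb E\min\{q_0,q_*\}^2\le2C\varrho/q_*.\qquad\square$$

The rate cannot be improved to a Q-quadratic one.

**Proposition 4.8** *Let $\sigma^*$ be as in Proposition 4.3, let $c^0\in\mathcal D$, and let the $\xi^k$ be independent and uniform in the unit ball. For almost every problem, after $A_0,\dots,A_n,\sigma^*$ are multiplied by a sufficiently large $\beta$, almost every successful run satisfies*
$$\sup_k\|w'(z^k)^{-1}\|=\sup_k r_{k+1}/r_k^2=\infty.$$

**Proof:** Near $\bar z$ we have $|\epsilon|+\beta\|e\|\le C\|w(z)\|$, and (12) has norm at most $C\beta\|e\|^2+|\epsilon|\|e\|$, with $C$ independent of $\beta$. For large $\beta$ this gives $\|v^k\|\le\frac12\|w(z^k)\|^2$. Hence $y^k:=\xi^k+v^k/\|w(z^k)\|^2$ is uniform on a unit ball containing $\{\|y\|\le\frac12\}$, and
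$$z^{k+1}-\bar z=\|w(z^k)\|^2V_k^{-1}y^k.$$

Fix an integer $M$. By (4) and (9), there is an open cone such that $\|V^{-1}\|>M$ whenever $z-\bar z$ is small and lies in it. If $\|V_k^{-1}\|\le M$, the next error lies in this cone with conditional probability bounded below. By the conditional Borel–Cantelli lemma, $\|V_k^{-1}\|>M$ infinitely often.

At each such step, with conditional probability bounded below, $y^k$ has a component of size at least $\frac14$ along the direction most stretched by $V_k^{-1}$. In that case $r_{k+1}\ge Mr_k^2/(4C_1^2)$. So this too happens infinitely often, and $M$ is arbitrary. □

Random residuals can be replaced by the fixed step lengths $\frac34,\frac78,\frac{31}{32},\dots$

**Theorem 4.9** *Let $\bar c$ be conically regular, put $\theta_k:=2^{-2^k-1}$, and let*
$$x^{k+1}=x^k-(1-\theta_k)V_k^{-1}F(x^k),\qquad V_k\in\partial_BF(x^k).$$
*There is $C$ such that this iteration is well defined and converges to $\bar x$ with order two whenever $\operatorname{dist}(x^0-\bar x,S_F)^2\ge Cr_0^3>0$. This excludes a fraction $O(\sqrt\varrho)$ of the ball of radius $\varrho$ about $\bar x$.*

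**Proof:** Let $\pi_k:=\theta_0\cdots\theta_{k-1}=2^{1-2^k-k}$, $y^k:=(x^k-\bar x)/\pi_k$ and $t:=\operatorname{dist}(y^0,S_F)/r_0\le1$. The hypothesis reads $t^2\ge Cr_0$. We show by induction that $\|y^k-y^0\|\le tr_0/2$.

This bound implies $r_k\le2\pi_kr_0$ and $q_k\le8\pi_kr_0/t\le q_*$, provided $C\ge8/q_*$. With $v^k$ as in (15), we then have
$$\|y^{k+1}-y^k\|\le\frac{\|V_k^{-1}v^k\|}{\pi_{k+1}}\le\frac{C_1^2q_kr_k}{\pi_{k+1}}\le2^{6-k}C_1^2\,\frac{r_0^2}t .$$
These increments sum to at most $tr_0/2$ if $C\ge256C_1^2$, which closes the induction. Thus $\frac12\le r_k/(\pi_kr_0)\le\frac32$, and the order is two. The last claim follows from Lemma 2.3. □

## 5 A hybrid method

To obtain an unconditional global result, we switch to a gradient step when the Newton step fails, as in [6]. The gradient step is a variant of lift and projection [4]. It is followed by one random trial; for another use of randomization to reach stronger stationary points, see [15]. We work with $f$, because $\psi$ satisfies (2).

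**Algorithm III: A Hybrid Method**

**Step 0.** Choose $c^0\in\mathbb R^n$ and $\eta\in(0,1)$. Set $k:=0$ and $j:=0$.

**Step 1.** Stop if $f(c^k)=0$. Otherwise choose $V_k\in\partial_Bf(c^k)$, and then vectors $\xi^k,\chi^k$ in the unit ball. Put $\eta_k:=\min\{\eta,\|f(c^k)\|\}$.

**Step 2.** If $V_k$ is nonsingular, solve $f(c^k)+V_kd^k=\eta_k\|f(c^k)\|\xi^k$. If moreover
$$\eta_k\|d^k\|^2\le\|f(c^k)\|^2,\qquad\|f(c^k+d^k)\|\le\|f(c^k)\|/(j+2),\tag{17}$$
put $c^{k+1}:=c^k+d^k$, increase $j$, and go to Step 4.

**Step 3.** Put $j:=0$, $a^k:=c^k-\zeta^{-2}V_k^Tf(c^k)$ and $b^k:=a^k+\zeta^{-1}\|f(a^k)\|\chi^k$. If $\psi(b^k)+\frac{\zeta^2}2\|b^k-a^k\|^2\le\psi(a^k)$, put $c^{k+1}:=b^k$. Otherwise put $c^{k+1}:=a^k$.

**Step 4.** Increase $k$ and return to Step 1.

**Theorem 5.1** *Let the data and $c^0$ be arbitrary, and consider the runs of Algorithm III that do not stop.*

(a) *The sequence converges to a point $\bar c$ with $V^Tf(\bar c)=0$ for some $V\in\partial_Bf(\bar c)$. If all elements of $\partial_Bf(\bar c)$ are nonsingular, then $f(\bar c)=0$ and the convergence is Q-quadratic.*

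*If the $\xi^k,\chi^k$ are independent and uniform, then almost surely the following also hold.*

(b) *$V^Tf(\bar c)=0$ for all $V\in\partial f(\bar c)$. In particular, $f(\bar c)=0$ if one element of $\partial f(\bar c)$ is nonsingular.*

(c) *If $\bar c$ is a conically regular solution, then Step 3 is used finitely often and the convergence has order two.*

**Proof:** (a) Write $\psi_k:=\psi(c^k)$. In Step 3, inequality (2) gives
$$\psi_k-\psi_{k+1}\ge\tfrac{\zeta^2}2\big(\|a^k-c^k\|^2+\|c^{k+1}-a^k\|^2\big)\ge\tfrac14\|V_k^Tf(c^k)\|\,\|c^{k+1}-c^k\|.\tag{18}$$
So $\psi_k$ decreases to a limit $\psi_\infty$. Each accepted Newton step at least halves $\|f\|$ and has length $O(\|f(c^k)\|^{1/2})$. These steps therefore have finite total length.

For the other steps we argue as in [1]. The function $\Psi$ depends on $c$ only modulo $\ker\mathcal A$, and the iterates are bounded modulo $\ker\mathcal A$. A frame at $c^k$ minimizes $\Psi(c^k,\cdot,\cdot)$, so at the frame defining $V_k$ the gradient of $\Psi$ is $(V_k^Tf(c^k),0,0)$. The Łojasiewicz gradient inequality for analytic functions on compact sets gives $\theta\in(0,1)$ with
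$$(\psi_k-\psi_\infty)^\theta\le C\|V_k^Tf(c^k)\|\quad\text{for large }k.$$
By (18) and concavity, for large $k$ the length of a step of this kind is at most
$$C\big[(\psi_k-\psi_\infty)^{1-\theta}-(\psi_{k+1}-\psi_\infty)^{1-\theta}\big].$$
This also holds if $\psi_k=\psi_\infty$, since the step is then zero. The total length is thus finite, and $c^k\to\bar c$.

If $f(\bar c)\ne0$, only finitely many Newton steps are accepted. Then $V_k^Tf(c^k)\to0$ by (18), and any accumulation point $V$ of $\{V_k\}$ has the stated property. If all elements of $\partial_Bf(\bar c)$ are nonsingular, it follows that $f(\bar c)=0$. Then (15) with $S=\{0\}$ gives $\|c^k+d^k-\bar c\|=O(r_k^2)$. Since $\|f(c^k)\|\le2^{-j}\|f(c^0)\|$, we have $(j+2)r_k\to0$, so (17) holds for all large $k$.

(b) Suppose that $v:=V^Tf(\bar c)\ne0$ for some $V\in\partial_Bf(\bar c)$. Then Step 3 is eventually always used, and $a^k\to\bar c$. By Lemma 2.1, the point $b:=\bar c-v/(2\zeta^2)$ satisfies
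$$\|b-\bar c\|<\|f(\bar c)\|/\zeta,\qquad\psi(b)+\tfrac{\zeta^2}2\|b-\bar c\|^2<\psi_\infty.$$
Hence some ball near $b$, with rational center and radius, has two properties for all large $k$. It lies in the ball from which $b^k$ is drawn, and each of its points would be accepted with a value below $\psi_\infty$. The conditional Borel–Cantelli lemma, applied to each of the countably many rational balls, shows that this situation has probability zero. The claim extends to $\partial f(\bar c)$ by convexity.

(c) Conically regular solutions are isolated, so there are countably many. Fix one, $\bar c$, and work on the event $c^k\to\bar c$.

Suppose that Step 3 is used and $r:=\|a^k-\bar c\|$ is small. We may assume $r>0$, since otherwise the run stops. Take $V\in\partial_Bf(a^k)$ and $v:=V^Tf(a^k)$. By (11),
$$v^T(a^k-\bar c)=\|f(a^k)\|^2+O(r^3),$$
so $\|v\|\ge r/C$. By (2), every $b^k=a^k+h$ with $v^Th+\zeta^2\|h\|^2\le0$ is accepted. These points form a ball of radius $\|v\|/(2\zeta^2)$ inside the sampling ball. Thus $b^k$ is accepted with probability at least some constant $p_0>0$. By Lemma 2.3, $q(b^k)\le\sqrt r$ except with probability $O(\sqrt r)$.

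Restart the count at such a point $b^k$. Before time $\tau$, the first test in (17) holds, and by (15) the second can fail at the $j$-th step only if $q_j\ge1/(C(j+2))$. By (14), the probability that Step 3 is ever used again is at most
$$r/q_*^2+C\sum_{j\ge0}(j+2)^22^{-j}r=O(r).$$
So each late use of Step 3 is the last one with conditional probability at least $p_0/2$. By the zero–one law, Step 3 is almost surely used finitely often.

Finally, fix $k_0$. Let $\mathcal B$ be the event that $c^k\to\bar c$, that Step 3 is not used from $k_0$ on, and that the order is not two. On $\mathcal B$, (17) gives $r_{k+1}/r_k\to0$. By (16), almost surely $s_k\ge1/(2C_3)$ infinitely often, and so $\liminf q_k=0$. Whenever $k\ge k_0$ and $q_k<q_*/2$, Lemma 4.6 gives $\mathbb P(\mathcal B\mid\mathcal F_k)\le\frac14$. The zero–one law yields $\mathbb P(\mathcal B)=0$. □

## 6 The exact iteration at a double singular value

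We finally treat the classical iteration, with neither random residuals nor shortened steps.

**Theorem 6.1** *Let $n\ge4$ and $\sigma_n^*>0$, and suppose that exactly two of the $\sigma_i^*$ coincide. For almost every problem there is $\nu>0$ such that the iteration*
$$c^{k+1}=c^k-f'(c^k)^{-1}f(c^k)$$
*is well defined and converges to $\bar c$ with order two for all $c^0$ in the ball of radius $\varrho$ about $\bar c$, apart from a fraction $O(\varrho^\nu)$ of that ball.*

We first compute the Newton map. Renumber so that the double value has indices $1,2$, and write $\mathcal Ae=\begin{bmatrix}H+\Omega\\W\end{bmatrix}$ with $H$ symmetric and $\Omega$ skew-symmetric. Let $I$ be $\{1,2\}$ or one of the other indices, with prescribed value $\sigma_I^*$. Apply second-order perturbation theory [12, Chapter II] to $\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. It shows that the $f_i(\bar c+e)$, $i\in I$, are the eigenvalues of an analytic symmetric matrix $H_{II}+\Theta_I+O(\|e\|^3)$, where
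$$\Theta_I=\sum_{j\notin I}\frac{H_{Ij}H_{Ij}^T}{\sigma_I^*-\sigma_j^*}+\sum_{j=1}^n\frac{\Omega_{Ij}\Omega_{Ij}^T}{\sigma_I^*+\sigma_j^*}+\frac{W_I^TW_I}{2\sigma_I^*}\tag{19}$$
and $W_I$ consists of the columns of $W$ indexed by $I$.

Give $X\in\mathcal N$ the coordinates
$$\Big(\big(\tfrac{X_{11}+X_{22}}2,X_{33},\dots,X_{nn}\big),\ \tfrac{X_{11}-X_{22}}2,\ X_{12}\Big)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R.$$
Denote those of $Le$ by $(y,s,H_{12})$, and those of the block matrix $(\Theta_I)$ by $(b,\beta_1,\beta_2)$. For almost every problem, $L$ is injective and $e\mapsto y$ has a one-dimensional kernel. Rotate the first two pairs of singular vectors so that $H_{12}$ vanishes on this kernel. Then $x=(y,s)$ is a linear coordinate system for $e$, and $H_{12}=\ell y$ for a row vector $\ell$.

The entries of $\Omega$ and $W$, and those of $H$ outside the blocks, are arbitrary linear forms in $x$. Their coefficients and $\ell$ make up a parameter $p$. The data depend smoothly on the rotation angle, the coordinate matrix and $p$, and the dimensions agree. It therefore suffices to treat almost every $p$.

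With $r=\|x\|$, the functions
$$\hat y:=\big(\tfrac{f_1+f_2}2,f_3,\dots,f_n\big)=y+b+O(r^3),$$
$$\Delta:=\tfrac14(f_1-f_2)^2=s^2+(\ell y)^2+2\big(s\beta_1+(\ell y)\beta_2\big)+O(r^4)$$
are analytic. Where $\Delta>0$, the Newton point $\mathcal Tx$ is determined by
$$\hat y'\,\mathcal Tx=\hat y'x-\hat y=b+O(r^3),\qquad\tfrac12\Delta'\,\mathcal Tx=\tfrac12\Delta'x-\Delta=s\beta_1+(\ell y)\beta_2+O(r^4).$$
Cramer's rule gives, with analytic remainders,
$$\mathcal Tx=\frac{\Phi(x)+O(r^4)}{s+O(r^2)},\qquad\Phi:=\big(sb,\ s\beta_1+(\ell y)(\beta_2-\ell b)\big).\tag{20}$$

The homogeneous cubic map $\Phi$ governs the directions of the errors, and $h:=s\det\Phi'$ vanishes at the degenerate directions. Let $\Gamma$ be the algebraic set of pairs $(x,\tilde x)\in\mathbb{CP}^{n-1}\times\mathbb{CP}^{n-1}$, with $\tilde x=(\tilde y,\tilde s)$, such that
$$\tilde x\wedge\Phi(x)=0,\qquad\tilde y\wedge b(x)=0.$$
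Every $x$ has a successor in $\Gamma$: it is $\Phi(x)$ if this is nonzero, and otherwise we may take $(0,1)$. A *chain* is a sequence $x_1,\dots,x_{N+1}$ whose consecutive pairs lie in $\Gamma$.

Controlling volumes by bounding the number of visits to a critical set is an idea from holomorphic dynamics; see [8]. We need such a bound for a map with points of indeterminacy.

**Lemma 6.2** *For almost every $p$, every chain has at most $n$ indices $j\le N$ with $h(x_j)=0$. In particular, $h\not\equiv0$.*

**Proof:** Fix $N$. Projective space is complete, so the complex parameters $p$ violating the claim form an algebraic set. It suffices to find one complex $p$ outside it.

*A model.* For $t\in\mathbb C^n$, put
$$b_0(t):=(t_1^2,\dots,t_{n-1}^2),\qquad\Phi_0:=(t_1b_0,\ t_n^3),\qquad h_0:=t_1\det\Phi_0'\not\equiv0,$$
and define $\Gamma_0$ from $\Phi_0$ and $b_0$ as above. It is a graph except over $\{t_1=t_n=0\}$, where its fibers are lines. So $\dim\Gamma_0=n-1$, and the part of $\Gamma_0$ over $\{h_0=0\}$ has dimension at most $n-2$.

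Call $M\in GL_n(\mathbb C)$ *good* if every sequence $(t^j,\tilde t^j)\in\Gamma_0$, $1\le j\le N$, with $t^{j+1}=M\tilde t^j$ has at most $n$ indices with $h_0(t^j)=0$. The good matrices form a Zariski open set, invariant under scaling. We show that it is nonempty.

Take general bases $u_1,\dots,u_n$ and $v_1,\dots,v_n$, with projective subspaces $\mathcal U_i:=\operatorname{span}(u_i,\dots,u_n)$ and $\mathcal V_i:=\operatorname{span}(v_1,\dots,v_i)$. General translates of subvarieties are disjoint when their dimensions sum to less than the ambient dimension [13]. Hence $\Gamma_0$ meets $\mathcal V_i\times\mathcal U_{i'}$ only if $i'\le i$, and its part over $\{h_0=0\}$ does so only if $i'<i$.

Define $M_\delta u_i:=\delta^iv_i$, and suppose that no $M_\delta$ is good. Let $\delta\to0$ and pass to a limit of violating sequences. The limit still has more than $n$ indices with $h_0(t^j)=0$. Let $i_j$ be the index of the first nonzero coordinate of the limit $\tilde t^j$ in the basis $(u_i)$. Then $\tilde t^j\in\mathcal U_{i_j}$ and $t^{j+1}\in\mathcal V_{i_j}$. So $i_j\le i_{j-1}$ for $j\ge2$, with strict inequality when $h_0(t^j)=0$. This allows at most $n$ such indices in all, a contradiction.

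*Realization of the model.* We prescribe the free entries as linear forms in coordinates $t=M_2x$, to be chosen below. Entries not mentioned are zero.

Set the $n-1$ entries $\Omega_{12},\Omega_{34},H_{34},H_{45},\dots,H_{n-1,n}$ equal to $t_1,\dots,t_{n-1}$. By (19), they contribute $B_0b_0(t)$ to $b$, with $B_0$ nonsingular, and nothing to $\beta_1,\beta_2$.

There are $2(n-2)\ge n$ columns $H_{Ij},\Omega_{Ij}$ with $I=\{1,2\}$ and $j\ge3$. Such a column $(a_1,a_2)$ contributes a fixed nonzero multiple of $(a_1\pm\mathrm ia_2)^2$ to $\beta_1\pm\mathrm i\beta_2$, and a fixed vector times $a_1^2+a_2^2$ to $b$. For $l<n$, take the $l$-th column to be $t_l$ times a small vector. Take the $n$-th to be $t_n$ times a suitable vector with $a_1+\mathrm ia_2=0$. For any small row vectors $\mu_1,\mu_2$, we obtain in this way
$$b=Bb_0,\qquad\beta_1=\mu_1b_0+t_n^2,\qquad\beta_2=\mu_2b_0+\mathrm it_n^2,$$
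with $B$ nonsingular and independent of $M_2$.

Now put $\ell:=\mu_2B^{-1}$, and choose $t_1=\alpha s$ and $t_n=s+\mathrm i\ell y$, where $\alpha\ne0$. Then
$$\Phi(x)=M_1\Phi_0(M_2x),\qquad M_1:=\begin{bmatrix}B/\alpha&0\\\mu_1/\alpha&1\end{bmatrix}.$$
The first and last rows of $M:=M_2M_1$ are $(\mu_1,\alpha)$ and $((\mu_1+\mathrm i\mu_2)/\alpha,1)$, and its other rows are arbitrary. The scalar multiples of these matrices contain an open set, so we can make $M$ good. Then $M_2$ is nonsingular, $h$ is a nonzero multiple of $h_0\circ M_2$, and
$$(x,\tilde x)\in\Gamma\iff(M_2x,M_1^{-1}\tilde x)\in\Gamma_0.$$
So this $p$ has the required property. □

**Proof of Theorem 6.1:** Fix a real $p$ as in Lemma 6.2. Put $\phi(x):=\log(C_0/|h(x/\|x\|)|)$, with $C_0$ so large that $\phi\ge1$.

*One step.* For a unit vector $u$, the quantities $|s(u)|$, $|\det\Phi'(u)|$ and $\|\Phi(u)\|=\frac13\|\Phi'(u)u\|$ are at least $\mathrm e^{-\phi(u)}/C$. Euler's identity also gives $\det(\Phi/s)'=\frac23s^{-n}\det\Phi'$. By (20),
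$$r^{-2}\mathcal T(ru)=\frac{\Phi(u)+O(r)}{s(u)+O(r)},$$
where the remainders are $O(r)$ in the $C^1$ norm. Hence there is $\kappa_1$ with the following property. If $0<r=\|x\|\le\mathrm e^{-\kappa_1\phi(x)}$, then $\Delta(x)>0$, the map $\mathcal T$ is defined and smooth near $x$, and
$$\Big|\log\frac{\|\mathcal Tx\|}{r^2}\Big|\le\kappa_1\phi,\qquad|\det\mathcal T'(x)|\ge\mathrm e^{-\kappa_1\phi}\frac{\|\mathcal Tx\|^n}{r^n},\qquad\operatorname{dist}\big((x,\mathcal Tx),\Gamma\big)\le\mathrm e^{\kappa_1\phi}r.\tag{21}$$
The last distance is measured in the product of projective spaces.

*Constants.* Since $\mathcal T$ is semialgebraic, each point has at most a fixed number $D$ of preimages at which $\mathcal T'$ is nonsingular. Since $h\not\equiv0$, there is $\chi>0$ such that $\{\phi>t\}$ has area $O(\mathrm e^{-\chi t})$ on the unit sphere. Put
$$\kappa_2:=\frac{\kappa_1+\log(2D)+3}{\chi},\qquad C_4:=3(1+\kappa_2)^n,\qquad\nu:=\frac1{4\kappa_1\kappa_2C_4},$$
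and choose $N$ with $C_4^{1/N}\le\frac32$. By Lemma 6.2 and compactness, there is $\phi_*$ such that, among at most $N$ consecutive steps sufficiently close to $\Gamma$, at most $n$ start at a point with $\phi>\phi_*$.

*Tame orbits converge.* Let $\mathrm e^{-R-1}<\|x^0\|\le\mathrm e^{-R}$ with $R$ large. Put $r_k:=\|x^k\|$, $\phi_k:=\phi(x^k)$ and $\Lambda_k:=\nu R+\sum_{j<k}\phi_j$. Call the index $k$ *tame* if $\phi_k\le\kappa_2\Lambda_k$. We claim that if all indices below $k$ are tame, then $x^k$ is defined and
$$\log(1/r_k)\ge2^{k-1}R,\qquad\Lambda_k\le C_4(3/2)^k\nu R.\tag{22}$$

This is clear for $k=0$. For a tame index $j$ satisfying (22), we have
$$\kappa_1\phi_j\le\tfrac14(3/2)^jR\le\tfrac12\log(1/r_j).\tag{23}$$
So (21) applies at $x^j$, and the step is within $\mathrm e^{-R/4}$ of $\Gamma$. If this holds for all $j<k$, then
$$2^{-k}\log(1/r_k)\ge R-\tfrac R8\sum_{j\ge0}(3/4)^j=R/2.$$
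In each block of at most $N$ steps, at most $n$ steps have $\phi_j>\phi_*$, and each of these multiplies $\Lambda$ by at most $1+\kappa_2$. The others multiply it by at most $1+1/N$, provided $\nu R\ge N\phi_*$. Thus $\Lambda_k\le C_4^{1+k/N}\nu R$, which proves the claim. By (21)–(23), an orbit whose indices are all tame converges with order two.

*Most orbits are tame.* Use the measure $d\mu=dx/\|x\|^n$. Consider the starting points in the shell whose first index that is not tame is $k$, and for which $\lfloor\Lambda_k\rfloor=l$. Here $l\ge\max\{k,\lfloor\nu R\rfloor\}$. By (21), $x^k$ lies in the set where
$$\phi(x)>\kappa_2l,\qquad\big|\log\|x\|+2^kR\big|\le2^k\big(1+\kappa_1(l+1)\big).$$
This set has $\mu$-measure at most $C2^kl\,\mathrm e^{-\chi\kappa_2l}$.

On these starting points $\mathcal T^k$ is at most $D^k$-to-one. By (21), its Jacobian with respect to $\mu$ is at least $\mathrm e^{-\kappa_1(l+1)}$. By the area formula, their measure is at most
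$$C(2D)^k\,l\,\mathrm e^{(\kappa_1-\chi\kappa_2)l}\le C\mathrm e^{-2l}.$$
Summing over $k\le l$ and $l\ge\lfloor\nu R\rfloor$ gives $O(\mathrm e^{-\nu R})$. On each shell, $\mu$ is comparable to normalized Lebesgue measure. Summing over the shells, and returning from $x$ to $c$, completes the proof. □

**Remark 6.3** *The tame orbits satisfy $r_{k+1}\le r_k^{3/2}$, so they pass the tests (5) and (7) with $\alpha_k=1$. Theorem 6.1 therefore also describes Algorithm II with $\epsilon^0=0$ and exact linear solves.*
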